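# Worst-Case Cost of Replacing Generalized Jacobians by Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function values are needed to compute $p$ binary digits of the solution of a nonsmooth system in a fixed dimension $n\ge2$. The mapping is bi-Lipschitz near the solution and strongly semismooth at it, and the starting point is close to the solution. Methods may be randomized, and their evaluation points have $b\ge 2p$ binary digits on each side of the point. The optimal worst-case number of evaluations is of order $p/\log b+\log p$. It is asymptotic to $2p/\log_2 b$ when $\log b/\log p\to\infty$ and $\log b=o(p/\log p)$. Thus, function values can match the $O(\log p)$ steps of the generalized Newton method only with $2^{\Omega(p/\log p)}$ digits. The term $p/\log b$ is needed even for piecewise linear mappings, arbitrarily close to a translation, that the Newton method solves in one step. We also show that no derivative-free method with polynomial precision and polynomially many evaluations per iteration has R-order greater than one on the whole class.

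**Key Words.** Nonsmooth equations, strongly semismooth mappings, finite differences, randomized methods, lower bounds, order of convergence.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is locally Lipschitz and may fail to be differentiable at the solution $x^*$. Complementarity problems and optimality conditions lead to systems of this kind; see Ref. 1.

Suppose that $F$ is strongly semismooth at $x^*$ and that its generalized Jacobian there is nonsingular. Then the generalized Newton method of Refs. 2–4 converges quadratically, so $p$ correct binary digits cost $O(\log p)$ iterations. Each iteration requires an element of the generalized Jacobian. For smooth systems, derivatives can be dispensed with: forward differences with a step proportional to the residual keep the quadratic rate (Ref. 5), and they need only $O(p)$ digits.

Xu and Glover (Ref. 6) proposed to remove the generalized Jacobian in two stages. A random perturbation first moves the iterate to a point of differentiability. The Jacobian there is then replaced by a difference matrix. Their analysis of the second stage assumes that the difference matrices converge uniformly on the set of points of differentiability. For ordinary difference quotients, which are continuous in $x$, this assumption forces $F$ to be continuously differentiable. The question behind their proposal therefore remains: can function values, helped by random perturbations, do the work of the generalized Jacobian?

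Positive answers are known under further assumptions. Ip and Kyparisis (Ref. 7) obtained superlinear convergence of quasi-Newton methods under a differentiability condition at $x^*$. The closest work is that of Potra, Qi, and Sun (Ref. 8). For $n=1$, they obtained quadratic convergence with two function values per iteration. For $n>1$, they used a known composite structure of $F$, as did Sun and Han (Ref. 9). Kakade and Lee (Ref. 10) used a random direction to compute generalized gradients, but they require access to a program for the function. On the negative side, the recent lower bounds in Refs. 11–12 let the dimension grow with the number of steps.

The purpose of this paper is to answer the question in every fixed dimension $n\ge2$, for mappings that are bi-Lipschitz near $x^*$ and strongly semismooth at $x^*$. Suppose that the starting point is close to $x^*$ and that the evaluation points have $b\ge2p$ binary places. We prove that the best randomized method needs

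$$\Theta\big(p/\log b+\log p\big)$$

function values in the worst case. If $b$ is polynomial in $p$, this is $\Theta(p/\log p)$, which is exponentially more than the Newton method needs. If $\log b/\log p\to\infty$ and $\log b=o(p/\log p)$, we also find the leading constant. In that range, one function value is worth $(1/2+o(1))\log_2 b$ digits of the solution, whatever the fixed dimension and condition number. We know of no earlier lower bound for randomized methods that separates smooth from strongly semismooth systems in fixed dimension.

Several ingredients have classical origins. The upper bound uses the random perturbation of Ref. 6, together with the fact that a Lipschitz mapping is nearly affine at most locations and scales. Our Lemma 3.1 is an elementary form of the estimate of Dorronsoro (Ref. 13). The new step is a correction formula that reuses one difference matrix while the error shrinks. The lower bound averages over random mappings, as in the principle of Yao (Ref. 14). It uses a Gaussian function whose derivative fluctuates a little at every scale, and one of its estimates is a form of local nondeterminism (Ref. 15).

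Section 2 defines the problem and states the main theorem. Section 3 gives the algorithm and its analysis. Section 4 studies the random mappings. Section 5 derives the lower bounds and the result on the order of convergence. Section 6 discusses the scope of the results.

## 2. Problem Class and Main Result

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $S(x,r)$ for the open ball with center $x$ and radius $r$. The set where $F$ is differentiable is $D_F$, the Jacobian is $JF$, and the Clarke generalized Jacobian is $\partial F$. The symbol $\log$ denotes the logarithm to base 2. The letters $c$ and $C$ denote positive constants that may change from line to line. For an integer $b\ge1$, put

$$G_b=\{x\in 2^{-b}Z^n:\ \|x\|_\infty\le 2^b\}.$$

**Definition 2.1.** Let $\kappa>1$ and $0<\rho\le1$. The class $\mathcal F(n,\kappa,\rho)$ consists of the locally Lipschitz mappings $F:R^n\to R^n$ that have a zero $x^*\in S(0,\rho)$ such that

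$$\kappa^{-1}\|x-y\|\le\|F(x)-F(y)\|\le\kappa\|x-y\|,\qquad x,y\in S(x^*,1), \tag{2}$$

$$\|F(x)-JF(x)(x-x^*)\|\le\kappa\|x-x^*\|^2,\qquad x\in S(x^*,1)\cap D_F. \tag{3}$$

Inequality (3) expresses strong semismoothness at $x^*$. Inequality (2) holds near $x^*$ whenever all matrices in $\partial F(x^*)$ are nonsingular, by the inverse function theorem of Clarke (Ref. 16). Hence, after a change of scale, the usual hypotheses for quadratic convergence imply (2)–(3) for some $\kappa$. The origin plays the role of the starting point.

**Definition 2.2.** A *method* selects evaluation points, and finally an output, by Borel rules that depend on a random seed and on the values of $F$ received so far. It has *precision* $b$ if all evaluation points lie in $G_b$. The values received are exact, and all other computations are exact and free. A *round* is a group of points that are all selected before any of their values is received.

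We denote by $N(p,b)$ the least $N$ with the following property: some method of precision $b$ uses at most $N$ evaluations and, for each $F\in\mathcal F(n,\kappa,\rho)$, outputs a point within $2^{-p}$ of $x^*$ with probability at least $2/3$.

**Theorem 2.1.** Let $n\ge2$ and $\kappa>1$, and let $\rho>0$ be sufficiently small in terms of $n$ and $\kappa$. There is a constant $C$ such that, for all sufficiently large $p$ and all $b\ge2p$,

$$N(p,b)\ \ge\ \max\Big\{\frac{2p}{\log b+19\log p}-1,\ \frac{\log p}{3}\Big\}, \tag{4}$$

$$N(p,b)\ \le\ \frac{2p}{\log b}\Big(1+C\,\frac{\log\log b}{\log b}\Big)+C\log p. \tag{5}$$

Consequently, as $p\to\infty$ with $b\ge2p$:

(a) $N(p,b)=\Theta(p/\log b+\log p)$;

(b) $N(p,b)=(2+o(1))\,p/\log b$, provided that $\log b/\log p\to\infty$ and $\log b=o(p/\log p)$;

(c) $N(p,b)=O(\log p)$ if and only if $\log b=\Omega(p/\log p)$.

The proof is completed in Section 5.

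**Remark 2.1.** One may instead allow arbitrary real points with $\|x\|_\infty\le2^b$, and let the values carry arbitrary errors of size at most $2^{-b}$. Statements (a)–(c) remain true. The proof of (5) uses only an error bound for the values. For the lower bounds, a request can be answered with the value at a nearest point of $G_{b+C}$.

The main lower bound uses the following mappings.

**Definition 2.3.** Let $0<\theta\le1/2$. A mapping is *$\theta$-conical with zero $z$* if it has the form

$$F(x)=x-z+P(x-z),$$

where $P$ is positively homogeneous of degree one and has Lipschitz constant at most $\theta$.

For such a mapping, every $V\in\partial F(x)$ is nonsingular, and the Euler identity gives $V(x-z)=F(x)$. The generalized Newton method therefore reaches $z$ in one step from every starting point. If $\theta\le1-1/\kappa$ and $\|z\|<\rho$, then $F\in\mathcal F(n,\kappa,\rho)$.

Every member of the class is nearly homogeneous about its zero.

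**Lemma 2.1.** If $F\in\mathcal F(n,\kappa,\rho)$, $\|w\|<1$, and $0<s<1$, then

$$\|F(x^*+(1-s)w)-(1-s)F(x^*+w)\|\le\kappa s\|w\|^2 .$$

**Proof.** Put $\psi(t)=F(x^*+tw)/t$. By the theorems of Rademacher and Fubini, for almost every $w$ we have $x^*+tw\in D_F$ for almost every $t\in(0,1)$. For these $t$, inequality (3) gives $\|\psi'(t)\|\le\kappa\|w\|^2$. Integrate over $[1-s,1]$ and multiply by $1-s$. The remaining $w$ are covered by continuity. □

## 3. Finite-Difference Method with a Random Step

In this section, $F\in\mathcal F(n,\kappa,\rho)$, $b\ge2p$, and $p$ is large. Constants depend only on $n$ and $\kappa$.

Let $\tilde F(x)$ be the value of $F$ at a point of $G_b$ nearest to $x$. On $S(x^*,1/2)$,

$$\|\tilde F(x)-F(x)\|\le\nu:=\kappa\sqrt n\,2^{-b}.$$

Let $A(y,h)$ be the matrix with columns $[F(y+he_l)-F(y)]/h$, where $e_1,\dots,e_n$ are the coordinate vectors. Let $\tilde A(y,h)$ be the same matrix formed with $\tilde F$.

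When $y$ and $h$ are random, $A(y,h)$ predicts increments of $F$ over distances of order $h$ with a relative error of about $b^{-1/2}$. This holds even though $A(y,h)$ need not be close to $JF(y)$. By Lemma 2.1, one evaluation reveals approximately the value of $F$ at a point displaced by $-s(x-x^*)$, where $x$ is the current iterate. We choose $s$ so that this displacement is always of order $h$. The same matrix then serves for many corrections.

Let $a_0\ge1$ be a large constant, and put

$$\ell=\log b,\qquad\lambda=\ell/\sqrt b,\qquad\tau=\log(1/\lambda),\qquad p'=p+\log(2\kappa).$$

**Algorithm 3.1.**

Step 0. Set $x=0$ and $a=a_0$.

Step 1. If $a=p'$, output $x$. Otherwise, set

$$a'=\min\{3a/2,\ a+\ell\tau,\ p'\},\qquad \epsilon=2\kappa\,2^{-a},\qquad\epsilon'=2^{-a'}/(2\kappa).$$

Put $\epsilon_j=\max\{\lambda^j\epsilon,\epsilon'\}$, and let $m$ be the least index with $\epsilon_m=\epsilon'$.

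Step 2. Draw $y$ uniformly from $S(x,\epsilon)$. Independently, draw an integer $r$ uniformly from $[3b/5,4b/5]$, and set $h=2^{-r}$. Compute $\tilde A=\tilde A(y,h)$. If it is singular, go to Step 1.

Step 3. Set $x_0=x$. For $j=0,\dots,m-1$, draw $\xi_j$ uniformly from $S(0,1)$ and compute

$$s_j=h/\epsilon_j,\qquad q_j=x_j+(y+h\xi_j-x_j)/(1-s_j),$$

$$x_{j+1}=x_j+s_j^{-1}\tilde A^{-1}\big[(1-s_j)\tilde F(q_j)-\tilde F(y)-h\tilde A\xi_j\big]. \tag{6}$$

If $\|x_{j+1}-x\|>2\epsilon$, go to Step 1 at once.

Step 4. If $\|\tilde F(x_m)\|\le2^{-a'}$, set $x=x_m$ and $a=a'$. Go to Step 1.

**Theorem 3.1.** Let $a_0$ be sufficiently large and $\rho\le2^{-a_0}$. Any output of Algorithm 3.1 lies within $2^{-p}$ of $x^*$. With probability at least $2/3$, the algorithm stops after a number of evaluations that is at most the right side of (5).

We first estimate the error of the difference model. Define

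$$D(\zeta)=\frac{F(y+h\zeta)-F(y)}{h}-A(y,h)\zeta,\qquad\beta^2=\int_{S(0,2)}\|D(\zeta)\|^2\,d\zeta .$$

**Lemma 3.1.** Suppose that $\|x-x^*\|\le\epsilon<1/20$ and $2^{-3b/5}\le\epsilon/2$. For $y$ and $h$ drawn as in Step 2, $E\beta^2\le C/b$.

**Proof.** Let $\chi$ take values in $[0,1]$, equal one on $S(x^*,4\epsilon)$, vanish outside $S(x^*,5\epsilon)$, and have Lipschitz constant $1/\epsilon$. Then $f=\chi F$ has Lipschitz constant at most $6\kappa$, so that

$$\|\nabla f\|_{L^2}^2\le C\epsilon^n .$$

Replacing $F$ by $f$ does not change $D(\zeta)$ for the values of $y,h,\zeta$ under consideration.

Fix $\zeta\in S(0,2)$. As a function of $y\in R^n$, the expression $D(\zeta)$ formed with $f$ is obtained from $f$ by the Fourier multiplier

$$h^{-1}\Big[e^{ih\zeta\cdot\omega}-1-\sum_l\zeta_l(e^{ih\omega_l}-1)\Big].$$

The linear terms cancel, so the modulus of this multiplier is at most

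$$C\|\omega\|\min\{h\|\omega\|,\ (h\|\omega\|)^{-1}\}.$$

The sum of its squared moduli over all dyadic $h$ is thus at most $C\|\omega\|^2$. By the Plancherel theorem,

$$\sum_h\int_{S(x,\epsilon)}\|D(\zeta)\|^2\,dy\le C\epsilon^n,$$

where $h$ runs over the steps allowed in Step 2. Integrate in $\zeta$, and divide by the volume of $S(x,\epsilon)$ and by the number of steps. □

**Proof of Theorem 3.1.** Call one passage from Step 1 back to Step 1 a *cycle*, and call it successful if it increases $a$. Since $b\ge2p$ and $p$ is large,

$$h\le\epsilon'/2,\qquad s_j\le1/2,\qquad\nu\le2^{-a'}/2,\qquad\nu/h\le C2^{-b/5}.$$

We take $a_0$ so large that $\epsilon<1/20$.

We claim that $\|x-x^*\|\le\epsilon$ at the start of every cycle. This is true initially. Suppose that it holds for a given cycle, and write $\Delta_j=x_j-x^*$. The safeguard in Step 3 ensures that $\|\Delta_j\|\le3\epsilon$ for every iterate that is used. Moreover,

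$$(1-s_j)(q_j-x^*)=y+h\zeta_j-x^*,\qquad\text{where }\zeta_j=\xi_j-\Delta_j/\epsilon_j. \tag{7}$$

Since $h\zeta_j=h\xi_j-s_j\Delta_j$, this gives $\|q_j-x^*\|\le8\epsilon$. All arguments of $\tilde F$ therefore lie in $S(x^*,1/2)$. If the test in Step 4 is passed, (2) gives

$$\|\Delta_m\|\le\kappa(2^{-a'}+\nu)\le2\kappa\,2^{-a'}.$$

This proves the claim, and with it the accuracy of the output.

Next, we bound the probability that a cycle fails. For a unit vector $w$ and $\zeta\in S(0,1)$, inequality (2) yields

$$\|A(y,h)w\|\ge\kappa^{-1}-\|D(\zeta+w)\|-\|D(\zeta)\|.$$

Averaging over $\zeta$ gives $\|A(y,h)w\|\ge\kappa^{-1}-C\beta$. Also, $\|\tilde A-A(y,h)\|\le C\nu/h$. By Lemma 3.1, we thus have $\|\tilde A^{-1}\|\le2\kappa$, except with probability $C/b$.

Suppose that this bound holds and that $\|\Delta_j\|\le\epsilon_j$. Then $\|\zeta_j\|<2$. By (7) and Lemma 2.1, the bracket in (6) equals

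$$-s_j\tilde A\Delta_j+hD(\zeta_j)$$

up to an error of norm at most $C(s_j\epsilon^2+\nu)$. Hence,

$$\|\Delta_{j+1}\|\le2\kappa\epsilon_j\|D(\zeta_j)\|+C\epsilon^2+C\epsilon_j2^{-b/5}. \tag{8}$$

The second term is at most $\epsilon'/3$ if $a_0$ is large, because $a'\le3a/2$. The third term is at most $\lambda\epsilon_j/3$. Therefore, $\|\Delta_{j+1}\|\le\epsilon_{j+1}$ unless $\|D(\zeta_j)\|>\lambda/(6\kappa)$. Given all earlier choices, $\zeta_j$ is uniform on a unit ball contained in $S(0,2)$. The exceptional event thus has conditional probability at most $C\beta^2/\lambda^2$.

If no exception occurs, the safeguard is never activated and $\|\Delta_m\|\le\epsilon'$, so the cycle succeeds. For large $b$,

$$m\le(a'-a)/\tau+2\le\ell+2 .$$

Thus, whatever happened in earlier cycles, a cycle fails with probability at most

$$C/b+Cm/(b\lambda^2)\le C/\ell .$$

It remains to count evaluations. The successive values of $a$ are deterministic, and the number of successful cycles is at most $C\log p+p'/(\ell\tau)$. A cycle uses at most $m+n+2$ evaluations. Charging this amount once for each value of $a$ gives a total of at most

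$$N_0=(1+C/\ell)\,p'/\tau+C\log p .$$

The expected number of evaluations in failed cycles is at most $CN_0/\ell$. By the Markov inequality, the total is at most $(1+C/\ell)N_0$ with probability at least $2/3$. Since $\tau=\ell/2-\log\ell$, this is the bound (5). □

## 4. Random Conical Mappings

We now take $n=2$ and identify $R^2$ with $\mathbb C$. Constants in this section are absolute. We write $|t|_{\mathbb T}$ for the distance from $t$ to $2\pi Z$.

The values of a conical mapping at two points of the same ray determine its zero. We show that, for a suitable random mapping, a method learns little about the zero unless two of its points are almost collinear with it.

Call a positive sequence $(\gamma_m)_{m\ge1}$ *admissible* if $\gamma_m$ is nonincreasing, $m\gamma_m$ is nondecreasing, and

$$v^2:=\gamma_1+2\sum_{m\ge1}\gamma_m/m\le1 .$$

For such a sequence, put

$$J=2^{4b+5},\qquad\Gamma(b)=\gamma_1/\gamma_J+\gamma_J^{-1/2}. \tag{9}$$

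Let $\xi_m$, $m\in Z$, be independent standard complex Gaussian variables. Define

$$g(t)=\sum_{m\in Z}a_m\xi_me^{imt},\qquad a_0^2=\gamma_1,\qquad a_m^2=\gamma_{|m|}/|m|^3\quad(m\ne0),$$

$$F_{z,g}(z+re^{it})=r\,(e^{it}+g(t)),\qquad r\ge0. \tag{10}$$

The process $g$ is stationary. Almost surely, it is absolutely continuous with $g'\in L^2$. Its values and its difference quotients have variance at most $v^2$. Its covariance function is

$$K(t)=\gamma_1+2\sum_{m\ge1}\gamma_mm^{-3}\cos mt ,$$

which is twice continuously differentiable. The sequences $\gamma_m$ and $\gamma_m/m$ decrease to zero. Summation by parts therefore shows that $K'''$ exists and is continuous off $2\pi Z$, and that

$$|K''(t)|+|K'''(t)|\le C\gamma_1/|t|_{\mathbb T}. \tag{11}$$

For a list $X$ of $k$ distinct points, take all lines through two points of $X$, together with the horizontal line through each point. There are at most $k^2$ such lines. Let $d_X(z)$ be the distance from $z$ to their union.

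If $d_X(z)>0$, the points of $X$ lie on distinct rays from $z$. Since all $a_m$ are nonzero, the vector $(F_{z,g}(x))_{x\in X}$ is then a nondegenerate complex Gaussian vector. Let $M$ be its mean and $\Sigma$ its covariance. For $Y\in\mathbb C^k$, put

$$Q(z)=(Y-M)^*\Sigma^{-1}(Y-M),\qquad L(z)=\pi^{-k}(\det\Sigma)^{-1}e^{-Q(z)} .$$

Thus, $L(z)$ is the likelihood of the zero $z$, given the data $(X,Y)$. For the empty list, we set $d_X=\infty$, $Q=0$, and $L=1$.

**Lemma 4.1.** Let $X\subset G_b$ have at most $k$ points, and fix $Y$. Suppose that

$$|z|\le1,\qquad2^{-b}\le d\le1,\qquad d_X(z)\ge d,\qquad Q(z)\le q,\qquad q\ge k\ge1.$$

Then $L(z')\ge L(z)/2$ whenever $|z'-z|\le\sigma:=cd/(k^2q\,\Gamma(b))$.

**Proof.** We may assume that $X$ has exactly $k$ points. We estimate the derivatives of $Q$ and $\ln L$ at an arbitrary point within $d/2$ of the given one. This point is again called $z$, and a dot denotes differentiation in a unit direction $\dot z$, with $X$ and $Y$ fixed.

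*Geometry.* Write $x_j-z=r_je^{i\phi_j}$. Number the points so that

$$\phi_1<\dots<\phi_k<\phi_{k+1}:=\phi_1+2\pi,$$

and so that $\delta_k$ is the largest of the gaps $\delta_j=\phi_{j+1}-\phi_j$. Computing the area of the triangle $z,x_j,x_l$ in two ways gives

$$\Big|\frac1{x_j-z}-\frac1{x_l-z}\Big|=\frac{|x_j-x_l|}{r_jr_l}\le\frac2d\,|\sin(\phi_j-\phi_l)| . \tag{12}$$

For $j\ne l$, we have $|x_j-x_l|\ge2^{-b}$, and $r_j\le2^{b+2}$. Hence, (12) implies that all gaps are at least $1/J$. Since $\dot\phi_j=-\operatorname{Im}[\dot z/(x_j-z)]$, it also implies that

$$|\dot\phi_j-\dot\phi_l|\le\frac2d|\phi_j-\phi_l|_{\mathbb T},\qquad|r_j^{-1}-r_l^{-1}|\le\frac2d|\phi_j-\phi_l|_{\mathbb T}. \tag{13}$$

In particular, $|\dot\delta_j|/\delta_j\le2/d$. Also, $|\dot r_j|/r_j\le1/r_j\le2/d$.

*Change of variables.* Define the functionals

$$U_0f=f(\phi_1),\qquad U_jf=[f(\phi_{j+1})-f(\phi_j)]/\delta_j,\quad1\le j<k.$$

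Let $H$ be the covariance matrix of $(U_jg)_{0\le j<k}$. It is real, and its diagonal entries are at most one. The data $Y=(y_j)$ correspond to the values

$$g(\phi_j)=w_j:=(y_j-x_j+z)/r_j .$$

Put $u_0=w_1$ and $u_j=(w_{j+1}-w_j)/\delta_j$. The change of variables from $Y$ to $u$ is affine and triangular. Therefore,

$$Q=u^*H^{-1}u,\qquad L=\pi^{-k}\prod_{j\le k}r_j^{-2}\prod_{j<k}\delta_j^{-2}\ (\det H)^{-1}e^{-Q}. \tag{14}$$

*The inverse of $H$.* Let $\psi$ be the symmetric tent function supported on $[0,1]$ with integral one. Put $f_0=1$. For $1\le j<k$, define a periodic function $f_j$ by $f_j(\phi_1)=0$ and

$$f_j'(t)=\psi\Big(\frac{t-\phi_j}{\delta_j}\Big)-\frac{\delta_j}{\delta_k}\,\psi\Big(\frac{t-\phi_k}{\delta_k}\Big),\qquad\phi_1\le t\le\phi_{k+1}.$$

Then $U_lf_j$ equals one if $l=j$ and zero otherwise, and $|f_j|\le2\pi$.

A tent of bounded height and width $\delta$ has Fourier coefficients bounded by $C\delta\min\{1,(m\delta)^{-2}\}$. For $1/J\le\delta\le2\pi$, admissibility gives $1/\gamma_m\le(1+m\delta)/\gamma_J$. In addition,

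$$\sum_{m\ge1}m\delta^2(1+m\delta)\min\{1,(m\delta)^{-4}\}\le C .$$

Applying these bounds to each of the two tents, we find that

$$\sum_m|\hat f_j(m)|^2/a_m^2\le C/\gamma_J .$$

For $\alpha\in\mathbb C^k$, put $U=\sum_l\alpha_lU_l$. Then $\alpha_j=Uf_j$, and the Cauchy–Schwarz inequality gives

$$|\alpha_j|^2\le\frac C{\gamma_J}\sum_ma_m^2\,|U(e^{imt})|^2=\frac C{\gamma_J}\,\alpha^*H\alpha .$$

Summing over $j$, we obtain

$$\|H^{-1}\|\le Ck/\gamma_J. \tag{15}$$

*The derivative of $H$.* Put $\phi_j(s)=(1-s)\phi_j+s\phi_{j+1}$. Then $H_{00}=K(0)$ and, for $j,l\ge1$,

$$H_{0j}=\int_0^1K'(\phi_j(s)-\phi_1)\,ds,\qquad H_{jl}=-\int_0^1\!\!\int_0^1K''(\phi_j(s)-\phi_l(t))\,ds\,dt .$$

The velocity $\dot\phi_j(s)$ is the value at $\phi_j(s)$ of the periodic piecewise linear interpolant of the velocities $\dot\phi_j$. By (13), this interpolant has Lipschitz constant at most $2/d$ with respect to $|\cdot|_{\mathbb T}$. By (11), the derivatives of the integrands are therefore bounded by $C\gamma_1/d$ for almost all $s,t$. The same bound holds for nearby $z$, so we may differentiate under the integrals. This gives

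$$\|\dot H\|\le Ck\gamma_1/d. \tag{16}$$

*The derivative of $u$.* We have $|u_j|^2\le H_{jj}Q\le Q$, and hence $|w_j|\le C\sqrt Q$. Differentiation gives

$$\dot w_j=r_j^{-1}\big[\dot z+w_j\operatorname{Re}(\dot ze^{-i\phi_j})\big].$$

The bracket has modulus at most $C(1+\sqrt Q)$. It changes by at most $C(1+\sqrt Q)\delta_j$ from index $j$ to index $j+1$. Together with (13) and the bound on $\dot\delta_j/\delta_j$, this yields

$$|\dot u_j|\le C(1+\sqrt Q)/d,\qquad0\le j<k. \tag{17}$$

*Conclusion.* By (15)–(17),

$$\|H^{-1/2}\dot HH^{-1/2}\|\le Ck^2\Gamma(b)/d,\qquad\|H^{-1/2}\dot u\|\le Ck\,\Gamma(b)(1+\sqrt Q)/d .$$

Differentiating (14), we get

$$|\dot Q|\le Ck^2\Gamma(b)(1+Q)/d,\qquad|\dot L|/L\le Ck^2\Gamma(b)(k+Q)/d .$$

These inequalities do not depend on the numbering of the points. Integrate them along a segment of length at most $\sigma$ from the given point. If $c$ is small, then $\sigma\le d/2$, the quantity $1+Q$ at most doubles, and $\ln L$ changes by at most $\ln2$. □

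We now run a deterministic method with dyadic evaluation points on $F_{z,g}$. Here, $z$ is uniform on $S(0,\rho)$ and independent of $g$. Repeated evaluations are ignored. For almost every $z$, we have $d_X(z)>0$ for all finite dyadic lists $X$.

Adaptivity is handled as follows. Consider the record $(X,Y)$ of points and values after a given number of rounds or evaluations. There are only countably many possible lists $X$. The method produces a particular list exactly when the values on that list belong to a certain Borel set $\mathcal Y_X$, which does not depend on $z$. For fixed $z$, this has three consequences.

(i) The record has density $L(z)$ on the disjoint union of the sets $\mathcal Y_X$.

(ii) Given the record, $g$ has the same Gaussian conditional law as if $X$ had been fixed in advance.

(iii) If the record always has at most $k$ points, then $EQ(z)\le k$. Indeed, $Q(z)$ is the sum of the squared moduli of the successive standardized prediction errors. By (ii), each term has conditional mean one.

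Let $X_t$ be the list of points selected in the first $t$ rounds, with $X_0$ empty.

**Lemma 4.2.** Suppose that, for all possible answers, $X_t\subset G_b$ and $X_{t+1}$ has at most $k$ points. The points of round $t+1$ may be arbitrary. If $2^{-b}\le d\le\rho$ and $0<\eta\le1$, then

$$\Pr\Big\{d_{X_t}(z)\ge d\ \text{ and }\ d_{X_{t+1}}(z)<\frac{c\,\eta^2d}{k^5\,\Gamma(b)}\Big\}\le\eta .$$

**Proof.** Put $q=2k/\eta$. By (iii), the record of the first $t$ rounds has $Q(z)>q$ with probability at most $\eta/2$.

Fix such a record of $t$ rounds, with arbitrary values. It determines $X_{t+1}$. Let

$$B=\{z\in S(0,\rho):\ d_{X_t}(z)\ge d,\ Q(z)\le q\}.$$

Take one of the lines belonging to $X_{t+1}$. Let $e$ be its unit normal, and let $W$ be the strip of half-width $d'$ around it. By Lemma 4.1,

$$\int_{B\cap W}L(z)\,dz\le\frac2\sigma\int_0^\sigma\!\!\int_{B\cap W}L(z+se)\,dz\,ds\le\frac{4d'}\sigma\int_{S(0,2\rho)}L(z)\,dz .$$

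The last inequality holds because $\sigma\le\rho$ and because a given point lies in $W+se$ only for $s$ in an interval of length $2d'$.

Sum over the at most $k^2$ lines, integrate over all records, and divide by the area of $S(0,\rho)$. By (i), $L(z)$ integrates to one over the records for almost every $z$. Hence,

$$\Pr\{d_{X_t}(z)\ge d,\ d_{X_{t+1}}(z)<d'\}\le\frac\eta2+\frac{16k^2d'}\sigma\le\frac\eta2+\frac{Ck^5\Gamma(b)\,d'}{\eta d}.$$

The assertion follows. □

## 5. Lower Bounds

The first theorem bounds the number of rounds, even when many points are evaluated in each round.

**Theorem 5.1.** Let $n\ge2$, $0<\theta\le1/2$, $0<\rho\le1$, and $b\ge p$. Consider a method of precision $b$ that uses at most $N\ge1$ evaluations in at most $T$ rounds. Suppose that, for every piecewise linear $\theta$-conical mapping with zero in $S(0,\rho)$, its output is within $2^{-p}$ of the zero with probability at least $2/3$. Then

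$$p\le(T+1)\big(\tfrac12\log b+9\log N+C\big), \tag{18}$$

where $C$ depends only on $\theta$ and $\rho$.

**Proof.** Appending identity components reduces the assertion to $n=2$. We may assume that $T\le N$. With $J$ as in (9) and a small absolute constant $c_0$, choose

$$\gamma_m=\frac{c_0\theta^2}{bN^3}\,\min\{1,J/m\}.$$

This sequence is admissible, and

$$v\le C\sqrt{c_0}\,\theta N^{-3/2},\qquad\Gamma(b)=1+\frac{\sqrt b\,N^{3/2}}{\sqrt{c_0}\,\theta}. \tag{19}$$

Fix the seed, and run the method on $F_{z,g}$. Regard the output as round $T+1$. Apply Lemma 4.2 with $k=N+1$ and $\eta=1/(10k)$. By (19), the factor multiplying $d$ in that lemma is at least

$$\omega=c_1N^{-9}b^{-1/2},$$

where $c_1\in(0,1)$ depends only on $\theta$ and $c_0$. Suppose that

$$\rho\,\omega^{T+1}>2^{-p}. \tag{20}$$

Then the lemma applies with $d=\rho\omega^t$ for $t=0,\dots,T$. With probability at least $9/10$, the output is therefore farther than $2^{-p}$ from $z$.

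The mapping $F_{z,g}$ need not be $\theta$-conical. We replace it by a piecewise linear $\theta$-conical mapping that the method is unlikely to distinguish from it. For a periodic function $f$, put

$$\Lambda_t(f)=|f(t)|+\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|}.$$

Call an angle $t$ *good* if $\Lambda_t(g)\le\theta/4$. Let $\Phi$ be the finite set of good angles of points of $G_b$, as seen from $z$. Let $\tilde g$ be the periodic piecewise linear interpolant of $g$ on $\Phi$, or zero if $\Phi$ is empty. Its modulus and its Lipschitz constant are at most $\theta/4$.

The rays with angles in $\Phi\cup\{0,\pi/2,\pi,3\pi/2\}$ divide the plane into sectors of angle at most $\pi/2$. Let $P$ be real linear on each sector, with $P(e^{it})=\tilde g(t)$ on the bounding rays. If $e,e'$ are the unit vectors bounding a sector, then

$$|P(e)\pm P(e')|\le(\sqrt2\,\theta/4)\,|e\pm e'| .$$

The vectors $e+e'$ and $e-e'$ are orthogonal, so each linear piece has norm at most $\theta/2$. Thus,

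$$\hat F(x)=x-z+P(x-z)$$

is piecewise linear and $\theta$-conical. It does not depend on the seed, and it agrees with $F_{z,g}$ at every grid point with a good angle.

We show that all evaluated points have good angles with probability at least $9/10$. The supremum in $\Lambda_t(g)$ is bounded by the Hardy–Littlewood maximal function of $g'$ at $t$. The maximal operator is bounded on $L^2$ of the circle (Ref. 17). By stationarity, we conclude that

$$E\Lambda_t(g)\le Cv\qquad\text{for each fixed }t. \tag{21}$$

Now condition on $z$ and on the record preceding one of the evaluations. This fixes the angle $t$ of the next point. Write $g=\bar g+g^\circ$, where $\bar g$ is the conditional mean. If $U$ is a value or a difference quotient, the Gaussian regression formula and the Cauchy–Schwarz inequality give

$$|U\bar g|^2\le Q(z)\,E|Ug|^2\le v^2Q(z).$$

Hence, $\Lambda_t(\bar g)\le2v\sqrt{Q(z)}$. By (ii), $g^\circ$ has the law of $g$ minus its conditional expectation given its values at a fixed finite set. Since $\Lambda_t$ is a seminorm, the Jensen inequality and (21) bound the conditional mean of $\Lambda_t(g^\circ)$ by $2Cv$.

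By (iii), the mean of $\Lambda_t(g)$ at each evaluated angle is therefore at most $Cv\sqrt N$. By the Markov inequality and (19), some evaluated angle fails to be good with probability at most

$$CvN^{3/2}/\theta\le C\sqrt{c_0}.$$

We choose $c_0$ so that this is at most $1/10$.

Under (20), for every seed, the method thus succeeds on the random mapping $\hat F$ with probability at most $1/5$. Averaging over the seed contradicts the hypothesis. Hence, (20) is false, and (18) follows. □

The remaining term, $\log p$, is already needed for smooth systems. Bounds of this type are classical; see Ref. 18 for an average-case version. We include a short proof for our class.

**Proposition 5.1.** For all sufficiently large $p$ and all $b$, $N(p,b)\ge(\log p)/3$.

**Proof.** Let $\epsilon_0$ be small, and put $\epsilon_{j+1}=\epsilon_j^6$. Draw independent vectors $c_j$ uniformly from $S(0,\epsilon_j)$, and put $z_j=c_0+\dots+c_j$. Let $\chi$ be smooth, equal to one on $S(0,1/2)$, and zero outside $S(0,1)$. Define

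$$F(x)=x-c_0-\sum_{j\ge0}c_{j+1}\,\chi\big((x-z_j)/\epsilon_j^2\big).$$

The first and second derivatives of the sum are $O(\epsilon_0^2)$, and $F$ vanishes at $x^*=\lim z_j$. Thus, $F\in\mathcal F(n,\kappa,\rho)$ if $\epsilon_0$ is small. The balls $B_j=S(z_j,\epsilon_j^2)$ are nested. Outside $B_j$, the mapping depends only on $c_0,\dots,c_j$.

Consider a method with $N$ evaluations, and regard its output as point number $N+1$. Suppose that point number $j$ lies outside $B_{j-1}$ for every $j\le t$. This event, and point number $t+1$ on this event, are determined by the seed and $c_0,\dots,c_{t-1}$. Point number $t+1$ then lies in $B_t$ with conditional probability at most $\epsilon_t$.

With probability at least $1-2\epsilon_0$, the output is therefore outside $B_N$, and its error is at least $\epsilon_N^2/2$. Success requires $6^N\ge cp$. Since $\log6<3$, the assertion follows. □

**Proof of Theorem 2.1.** For (5), stop Algorithm 3.1 when the bound of Theorem 3.1 is reached. For (4), apply Theorem 5.1 with $\theta=\min\{1/2,1-1/\kappa\}$ and $T=N=N(p,b)$. If $N\le p$ and $p$ is large, (18) gives

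$$2p\le(N+1)(\log b+19\log p).$$

If $N>p$, this inequality is trivial. Proposition 5.1 gives the other part of (4). Statements (a)–(c) follow from (4)–(5), since $\log b\ge\log p$. □

The mappings in Theorem 5.1 depend on $b$. One could still hope that a method which raises its precision as it proceeds would eventually converge quadratically on each fixed mapping. We now exclude this when the precision grows polynomially.

**Definition 5.1.** Consider a method that runs for infinitely many rounds. Let $R_t$ be the minimum of one and the residual norms received before round $t$. The method has *polynomial resources* if there is an integer $\alpha\ge1$ such that, whenever $R_t>0$, round $t$ uses at most $B_t$ points, all in $G_{B_t}$, where

$$B_t=\big(\alpha+t+\lceil\log(1/R_t)\rceil\big)^\alpha .$$

This permits any random perturbation, any fixed difference formula, and steps as small as any fixed power of the residual, provided that the points are rounded to polynomially many digits.

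**Theorem 5.2.** Let $n\ge2$, $0<\theta\le1/2$, and $0<\rho\le1$. There is a probability distribution on the $\theta$-conical mappings with zero in $S(0,\rho)$ that has the following property. Take any method with polynomial resources, and let $\varepsilon_t$ be the distance from the zero to the nearest point evaluated in the first $t$ rounds. Then, almost surely,

$$\limsup_{t\to\infty}\frac{\log(1/\varepsilon_t)}{t\log t}\le24\alpha+10. \tag{22}$$

In particular, for each such method there is a fixed mapping on which, almost surely, it does not converge with R-order greater than one. For $n=2$, the mappings are continuously differentiable away from their zeros.

**Proof.** It suffices to treat $n=2$, since appending identity components can only increase residuals and errors. Take

$$\gamma_m=\gamma\,(3+\ln m)^{-3},$$

which is admissible for small $\gamma>0$. Then $\Gamma(b)\le Cb^3$, with $C$ depending on $\gamma$.

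We use the following theorem of Paley and Zygmund (Ref. 17, Chapter V). If $\sum|c_m|^2\ln^{3/2}(2+|m|)<\infty$, then, for almost all choices of signs, $\sum\pm c_me^{imt}$ is the Fourier series of a continuous function. The coefficients $ima_m\xi_m$ of $g'$ are independent and symmetric, and they satisfy this condition almost surely. Hence, $g$ is almost surely continuously differentiable. For small $\gamma$, the event

$$\mathcal E=\{\|g\|_\infty+\|g'\|_\infty\le\theta\}$$

thus has probability at least $1/2$. On $\mathcal E$, the mapping $F_{z,g}$ is $\theta$-conical. Our distribution is that of $F_{z,g}$ conditioned on $\mathcal E$.

Fix the seed and a large integer $M$, and put

$$d_t=\rho\prod_{j=1}^t(M+j)^{-(24\alpha+10)},\qquad b_t=(M+t)^{3\alpha}.$$

If $M$ is large enough, $\log(1/d_t)\le(M+t)^2$ for all $t\ge0$. Modify the method so that it stops evaluating as soon as a round $t$ would use more than $b_t$ points or a point outside $G_{b_t}$.

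Apply Lemma 4.2 to the modified method, without conditioning on $\mathcal E$, with

$$d=d_t,\qquad b=b_{t+1},\qquad k=(M+t+1)^{3\alpha+1},\qquad\eta=(M+t+1)^{-2}.$$

The factor multiplying $d$ in the lemma is at least $c(M+t+1)^{-(24\alpha+9)}$. For large $M$, this exceeds $d_{t+1}/d_t$. Summing the exceptional probabilities, we find that

$$d_{X_t}(z)\ge d_t\qquad\text{for all }t, \tag{23}$$

except with probability $1/M$.

On $\mathcal E$, we have $|F_{z,g}(x)|\ge|x-z|/2$. If (23) also holds, then $R_t\ge d_{t-1}/2$, and hence $B_t\le b_t$. By induction on $t$, the modification never takes effect. The original method therefore satisfies $\varepsilon_t\ge d_t$ for all $t$, with conditional probability at least $1-2/M$. This implies (22) with the same probability, and we let $M\to\infty$.

By the Fubini theorem, for almost every mapping, (22) holds for almost every seed. R-order greater than one would require $\log(1/\varepsilon_t)$ to grow exponentially, which (22) excludes. □

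## 6. Concluding Remarks

The two stages proposed in Ref. 6 have very different costs. Given Jacobians at points of differentiability, the perturbed Newton method solves every problem in our class in $O(\log p)$ steps, for small $\rho$. Given only function values at polynomial precision, the optimal worst-case count is $\Theta(p/\log p)$, however the perturbations are chosen.

These are statements about the whole class. The piecewise linear mappings of Theorem 5.1 may have exponentially many pieces in terms of $b$. We make no negative claim about the asymptotic rate on a fixed piecewise smooth mapping, or about methods that use structure as in Refs. 8–10.

Symmetry is another useful kind of structure. Suppose that $F\in\mathcal F(n,\kappa,\rho)$ and that $JF$ is symmetric almost everywhere. Integrating (3) along the segments $[x,x+he_l]$ gives, for $x$ near $x^*$ and small $h>0$,

$$\|A(x,h)^T(x-x^*)-F(x)\|\le C\big(h+\|x-x^*\|^2\big).$$

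With $h=\|F(x)\|^2$, the transposed difference matrix therefore yields local quadratic convergence as long as its inverse stays bounded.

Two questions remain open. At polynomial precision, we have determined the order of $N(p,b)$ but not its leading constant; for $b=2p$, the ratio $N(p,b)\log p/p$ lies asymptotically between $1/10$ and $2$. Also, the upper bound uses the bi-Lipschitz condition (2). We have not proved it under the weaker assumption, used for the local results of Refs. 4 and 6, that only the limits of Jacobians at $x^*$ are nonsingular.
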